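# Distribution-free prediction regions for functional data without complete curves

Claude

*Autonomous unpublished manuscript*

**Summary.** Prediction regions for the principal scores and missing parts of partially observed curves are usually derived from a Gaussian model or calibrated on complete curves. We determine what can be achieved with neither. The curves are independent, continuous and missing completely at random, and each time point has a neighbourhood that is observed with positive probability. For every law and every such design, we identify the smallest expected size of a distribution-free, possibly randomised, prediction region. We construct a single procedure that is valid at every sample size and attains this size asymptotically. Its cost relative to the Gaussian interval for a score depends, in the worst case over Gaussian laws, only on the number $k$ of time points that can always be observed together. At the 95% level the length is multiplied by 1.52 for $k=2$, and the excess is of exact order $1/k$. For bands under pairwise overlap we give an explicit solution and show that it is sharp for a class of designs and finite-rank error covariances. Under pairwise overlap, the usual Gaussian 95% regions can have coverage near 74% for a score and near zero for a curve, even when every observable fragment is exactly Gaussian.

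*Keywords:* Distribution-free prediction; Functional data analysis; Incomplete observation; Moment problem; Partial identification; Prediction band

## 1. Introduction

In many functional data sets each curve is recorded on only a part of the common domain. Kraus (2015) formalised this regime and showed that second-order analysis survives it. If every pair of time points is observed together often enough, the covariance operator can be estimated at the parametric rate, and scores and missing parts can be predicted linearly. The estimation requires no complete curve. Reconstruction was developed further by Kneip and Liebl (2020), Kraus and Stefanucci (2020), Ofner and Hörmann (2023) and Elías et al. (2023).

A reconstruction needs a statement of its accuracy, and for this purpose pairs of time points are not enough. The prediction error involves the observed and the missing part simultaneously. If no curve is complete, this error may never be seen for any individual. That is the situation when a monitoring device has to be recharged during every recording, or when missingness is planned (Graham et al., 2006). Kraus (2015) calibrated his intervals and bands by assuming Gaussianity, and left the justification of the bands in the uniform topology open. The intervals of Delaigle and Hall (2016) rest on a Markov approximation.

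Conformal prediction avoids such assumptions (Vovk et al., 2005), and it can attain the size of an oracle region (Lei and Wasserman, 2014). It has been applied to curves by Lei et al. (2015) and Diquigiovanni et al. (2022), and to missing covariates by Zaffran et al. (2023). However, it needs calibration units on which the prediction error can be evaluated. One can create such units by discarding further parts of the curve to be completed, but this may discard everything that is useful for the prediction.

In this paper we ask how small a distribution-free prediction region can be when only fragments are available. Theorem 1 gives the answer for every law: it is the size of the oracle region under the least favourable law with the same fragments. One procedure attains this size asymptotically, without knowledge of the law or the design, and its coverage is guaranteed in finite samples. For bands, the guarantee is simultaneous over the missing period.

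We then evaluate the optimal size. The relevant feature of the design is an integer that we call its overlap order. Theorem 2 shows that, in the worst case over Gaussian laws, a design of order $k$ reveals the first $k$ moments of the prediction error of a score and nothing else that helps to shorten the region. Theorem 3 deals with individual Gaussian laws. For designs with finitely many patterns and pairwise overlap, it characterises those for which dropping the Gaussian assumption costs nothing. Theorem 4 treats bands under pairwise overlap. To our knowledge, neither the optimal size nor a procedure attaining it has previously been available without complete calibration units.

Mathematically, this is a problem with prescribed marginals (Kellerer, 1984). Such problems arise in tests of the missingness mechanism (Berrett and Samworth, 2023) and in partially identified causal inference (Ji et al., 2023). Several of our tools are borrowed.

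- Non-Gaussian processes with Gaussian marginals of a given order were constructed by Föllmer et al. (2000). We need a construction that also prescribes the law of the prediction error. Its underlying idea is that of secret sharing (Shamir, 1979).
- Duality between moments and polynomials is classical (Karlin and Studden, 1966). It was used to study limited independence by Benjamini et al. (2012) and Diakonikolas et al. (2010), and band-limited smoothing was used for that purpose by Kane et al. (2010).
- Our explicit band combines a Chebyshev inequality for processes (Whittle, 1958), a band shape used by Choi and Reimherr (2018) and the randomised Markov inequality (Ramdas and Manole, 2023).

Section 2 describes what fragments identify, and Section 3 contains the general result. Sections 4 and 5 treat scores and bands, and Section 6 gives an illustration. All proofs are in Appendix A.

## 2. Fragments and what they identify

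### 2.1. Observation regime

Let $X_1,\dots,X_n$ be independent random elements of $C[0,1]$ with law $P$. A *pattern* is a non-empty finite union of non-degenerate closed subintervals of $[0,1]$. We observe patterns $O_i$ and the restrictions $X_{iO_i}$. The patterns are independent and identically distributed, and independent of the curves. Their distribution is called the *design*. Throughout, we assume that

$$\text{every } t\in[0,1] \text{ lies in the interior of } O_1 \text{ with positive probability,} \tag{1}$$

where interiors are relative to $[0,1]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ on the relevant domain.

Let $\mathcal K$ be the countable family of patterns with rational end points. Call $K\in\mathcal K$ *covered* if $\Pr(K\subset O_1)>0$. Call a pattern *typical* if every member of $\mathcal K$ that it contains is covered. Almost every realisation of $O_1$ is typical.

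Write $P_K$ for the law of the restriction of the curve to $K$. Two laws are *equivalent*, $Q\sim P$, if $Q_K=P_K$ for all covered $K$. The set of laws equivalent to $P$ is denoted by $\mathcal Q(P)$.

The object of prediction is a further independent curve $X$ with law $P$. It is observed on a fixed typical pattern $O$ and missing on $M=[0,1]\setminus O\neq\emptyset$. To complete a curve from the sample, one conditions on its pattern and uses the other curves for training.

### 2.2. Overlap order

The *overlap order* of the design is the largest integer $k$ such that any $k$ non-empty open intervals in $[0,1]$ are met simultaneously by $O_1$ with positive probability. If there is no largest integer, we set $k=\infty$. The assumption under which Kraus (2015) estimates the covariance operator implies $k\ge2$.

If $k$ is finite, there are disjoint open intervals $I_0,\dots,I_k$ such that

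$$\text{almost surely, } O_1\cap I_b=\emptyset \text{ for at least one } b. \tag{2}$$

This property is preserved when the intervals are shrunk. Every covered set, and hence every typical pattern, is disjoint from one of the $I_b$.

An *affine predictor in $L^j$* is a function of $X_O$ that is a limit in $L^j(P)$ of affine combinations of finitely many values $X(t)$, $t\in O$.

**PROPOSITION 1.**

*(a) Two laws are equivalent if and only if they give the data the same distribution. Equivalent laws agree on every typical pattern. The set $\mathcal Q(P)$ is convex and weakly compact.*

*(b) Let $j\le k$ be a positive integer and $Q\sim P$. Then $P$ and $Q$ have the same $j$-dimensional marginals. Suppose also that $\sup_t \mathsf E_P|X(t)|^j<\infty$. Then variables of the form $\int X\,d\nu-A$, with $\nu$ a finite signed measure and $A$ an affine predictor in $L^j$, have the same joint moments up to order $j$ under $P$ and $Q$.*

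In particular, $P$ is identified when $k=\infty$. The next result shows that, when $k$ is finite, everything beyond $k$ moments can be hidden.

Let $\mathcal N_{k,d}$ be the set of probability densities on $\mathbb R^d$ whose moments up to order $k$ exist and equal those of the standard normal law. For $\xi_0,\dots,\xi_k\in\mathbb R^d$, write
$$Z=\xi_0+\dots+\xi_k,\qquad u=(\xi_1,\dots,\xi_k).$$
Let $P_L$ be the Gaussian law of $(\xi_0,\dots,\xi_k)$ under which $Z\sim N(0,I)$ and $u\sim N(0,L^2I)$ are independent.

**PROPOSITION 2.** *Let $f\in\mathcal N_{k,d}$ and $\varepsilon>0$. For all sufficiently large $L$ there is a law $Q_L$, with a smooth bounded density with respect to $P_L$, that has the following properties.*

*(a) Any $k$ of the vectors $\xi_0,\dots,\xi_k$ have the same joint law under $Q_L$ and $P_L$.*

*(b) $Q_L$ is within total variation distance $\varepsilon$ of the law under which $Z$ has density $f$ and is independent of $u\sim N(0,L^2I)$.*

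## 3. Distribution-free prediction regions

### 3.1. The optimal size

We consider either of two families of regions $B\subset C[0,1]$.

- A *band* is a set $\{x: l_-\le x\le l_+ \text{ on } \bar M\}$, or its version with strict inequalities, where $l_-\le l_+$ are continuous on the closure $\bar M$. Its size is $|B|=\|l_+-l_-\|/2$.
- A *score region* is a set $\{x:\langle x,\varphi\rangle\in A\}$. Here $\varphi$ is a given continuous function with $\|\varphi\|=1$, and $A$ is compact or a finite union of bounded open intervals. Its size is half the Lebesgue measure of $A$.

Both families also include the empty set, of size zero, and the whole space, of infinite size. Each family contains a sequence of open regions $B_1,B_2,\dots$ of finite size with two properties. Every region of finite size lies in some $B_j$ whose size exceeds its own by arbitrarily little, and every compact subset of $C[0,1]$ lies in some $B_j$. One can take polynomial envelopes with rational coefficients, or intervals with rational end points. Random regions are assumed to be measurable.

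A *rule* $D$ chooses a region $B$ from $X_O$, possibly with auxiliary randomisation. Its expected size and miscoverage under $Q$ are
$$s(D,Q)=\mathsf E_Q|B|,\qquad m(D,Q)=\Pr\nolimits_Q(X\notin B).$$
For a fixed level $\eta\in(0,1)$, define

$$w(Q)=\inf\{s(D,Q): m(D,Q)\le\eta\},\qquad w^*(P)=\sup_{Q\sim P}w(Q). \tag{3}$$

Thus $w(Q)$ is the size achievable by an oracle that knows $Q$ and may use $X_O$ in any non-linear way.

A *procedure* turns the training data into a rule $\hat D_n$. It is *distribution-free* if $\mathsf E\,m(\hat D_n,P)\le\eta$ for every $P$.

**THEOREM 1.** *Let the design satisfy (1) and let $O$ be typical. For every law $P$ on $C[0,1]$, the supremum in (3) is finite and attained.*

*(a) Every distribution-free procedure satisfies $\mathsf E\,s(\hat D_n,P)\ge w^*(P)$ for all $n$ and $P$. If its coverage is guaranteed only asymptotically for each law, then $\liminf_n\mathsf E\,s(\hat D_n,P)\ge w^*(P)$. If $\Pr\{m(\hat D_n,P)>\eta\}\le\delta$ for every $P$, then $\Pr\{s(\hat D_n,P)<w^*(P)\}\le\delta$ for every $P$.*

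*(b) The procedure of Subsection 3.2, which depends neither on $P$ nor on the design, is distribution-free for every $n$. For every $P$, it satisfies*
$$\Pr\{m(\hat D_n,P)>\eta\}\le n^{-2},\qquad s(\hat D_n,P)\to w^*(P)\quad\text{almost surely.}$$

No moment condition, smoothness beyond continuity or solvability of an inverse problem is required. When $k=\infty$, the procedure attains the oracle size $w(P)$ even if no curve is ever complete. The coverage is conditional on the pattern but averaged over the observed values, as in conformal prediction.

### 3.2. A procedure that attains it

Call a rule *simple* if it chooses among finitely many of $\emptyset,B_1,B_2,\dots$ with probabilities that are continuous in $X_O$. We fix a countable list $D_1,D_2,\dots$ of simple rules. Their probabilities depend on finitely many values of the curve at rational points of $O$. For each dimension and each simplex, the maps giving these probabilities range over a countable set that is dense for uniform convergence on compact sets.

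For each $K\in\mathcal K$, fix a countable convergence-determining family of continuous functions from $C(K)$ to $[0,1]$ (Parthasarathy, 1967, Section II.6). Enumerate all the resulting pairs as $(K_j,g_j)$, $j=1,2,\dots$ Let $n_j$ be the number of curves with $K_j\subset O_i$. Let $\bar g_j$ be the mean of $g_j$ over these curves, rounded down to a multiple of $1/n$. The rounding only removes questions of measurability. Set

$$\hat{\mathcal Q}_n=\Big\{Q:\ |\mathsf E_Qg_j-\bar g_j|\le\Big(\frac{\log(2n^3)}{2n_j}\Big)^{1/2}+\frac1n\ \text{ for all } j\le n \text{ with } n_j>0\Big\}.$$

Among those of $D_1,\dots,D_n$ that satisfy $\sup_{Q\in\hat{\mathcal Q}_n}m(D,Q)\le\eta-n^{-2}$, the procedure selects the first one that minimises $\sup_{Q\in\hat{\mathcal Q}_n}s(D,Q)$. If there is none, or if $\hat{\mathcal Q}_n$ is empty, it returns the whole space.

This construction establishes attainability. We do not claim that it is computationally efficient, and we give no rate of convergence. The next two sections give explicit rules that depend on the law only through moments.

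## 4. Principal scores

### 4.1. Reduction to a moment problem

Let $\beta=\langle X,\varphi\rangle$. When $k\ge2$, equivalent laws with finite second moments have the same mean and eigenfunctions. Treating $\varphi$ as given and omitting the centring therefore does not affect what is identified.

Let $\tilde\beta$ be the best affine predictor of $\beta$ in $L^2$, and let $v^2=\mathsf E(\beta-\tilde\beta)^2$. Write $N$ for a standard normal variable and $z$ for its $(1-\eta/2)$-quantile. If $P$ is Gaussian, the Neyman–Pearson lemma gives $w(P)=zv$. The corresponding interval $\tilde\beta\pm zv$ is the population version of the interval of Kraus (2015).

For $k\ge2$, define

$$\gamma_k=\inf\Big\{\frac12\int_{\mathbb R}p_+(y)\,dy:\ p \text{ is a polynomial of degree at most } k,\ p\le1,\ \mathsf E\,p(N)\ge1-\eta\Big\}, \tag{4}$$

where $p_+=\max(p,0)$. With $U$ an independent uniform variable on $(0,1)$, such a polynomial yields the prediction set

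$$\{\tilde\beta+vy:\ p(y)\ge U\}. \tag{5}$$

**THEOREM 2.** *Let the design satisfy (1) and have overlap order $2\le k<\infty$. Let $O$ be typical, and consider score regions.*

*(a) Every Gaussian $P$ satisfies $w^*(P)\le\gamma_kv$. Every $P$ with $\sup_t\mathsf E X(t)^2<\infty$ satisfies $w^*(P)\le2v/(3\eta^{1/2})$.*

*(b) Suppose that $\varphi$ does not vanish identically on any interval. Then*
$$\sup_P\ w^*(P)/v=\gamma_k,$$
*where the supremum is over Gaussian laws with $v>0$. It is unchanged if $\varphi$ is required to be the first eigenfunction of $P$.*

*(c) Under the assumption of (b), let $k\le3$ and $z\ge1$. Then the infimum of the coverage of $\tilde\beta\pm zv$, over laws equivalent to a Gaussian law, is $1-z^{-2}$.*

Fragments contain much more than moments, since they reveal the entire law of the curve on each pattern. Part (b) says that in the worst case none of this additional information shortens the region. The shapes and probabilities of the patterns enter only through $k$. The failure in part (c) cannot be detected by any test at any sample size, because the data have exactly the distribution that they would have under a Gaussian law.

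**PROPOSITION 3.** *If $\eta\le1/3$, then $\gamma_2=\gamma_3=2/(3\eta^{1/2})$. For every $\eta\in(0,1)$ there are constants $0<c_\eta\le C_\eta<\infty$ such that*
$$c_\eta/k\le\gamma_k-z\le C_\eta/k\qquad\text{for all } k\ge2.$$

For $k=2$ and $\eta\le1/3$, the optimal set (5) is the interval $\tilde\beta\pm v(U/\eta)^{1/2}$. The constant $2/3$ is the one that appears in Gauss's inequality for unimodal laws. Replacing $U$ by 1 gives a conservative interval without randomisation.

### 4.2. Individual Gaussian laws

Theorem 2 concerns the least favourable covariance. We next ask whether there is any cost for a given one. Let $H(F)$ be the closed linear span in $L^2(P)$ of the centred values of the curve on $F$.

**THEOREM 3.** *Let the design satisfy (1) and have overlap order at least 2. Let $O$ be typical and let $P$ be Gaussian with $v>0$.*

*(a) If $\beta-\tilde\beta\in H(F)$ for some typical pattern $F$, then $w^*(P)=zv$.*

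*(b) Suppose that $O_1$ is almost surely contained in one of finitely many sets $F_1,\dots,F_J$, and that $\beta-\tilde\beta\notin H(F_j)$ for every $j$. Then $w^*(P)>zv$.*

For a design with finitely many patterns the two cases are exhaustive. The Gaussian length is then attainable without the Gaussian assumption if and only if some single pattern determines the prediction error.

An example is the *three-block design*, in which each curve misses one of the three thirds of the domain. It has order 2. For Brownian motion with the middle third missing, the completion is the chord across the gap. The error is thus a function of the closed middle third, and case (a) applies.

## 5. Prediction bands

Let $\tilde X\in C(\bar M)$ be a completion, computed from $X_O$, each of whose values is an affine predictor in $L^2$. For Gaussian $P$ we take the conditional mean. Write $e=X-\tilde X$ on $\bar M$. Let $\mathscr V$ be the operator on $L^2(M)$ with kernel $\mathsf E\{e(s)e(t)\}$.

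When $\mathscr V^{1/2}$ has a continuous kernel, denote its diagonal by $\kappa(t)$ and put
$$\tau=\int_M\kappa(t)\,dt=\operatorname{trace}\mathscr V^{1/2}.$$
We consider the band

$$\tilde X(t)\pm\{U\tau\kappa(t)/\eta\}^{1/2},\qquad t\in\bar M. \tag{6}$$

**THEOREM 4.** *Let the design satisfy (1) and have overlap order at least 2. Let $O$ be typical, and consider bands.*

*(a) Suppose that $\sup_t\mathsf E X(t)^2<\infty$, $\mathsf E\|e\|^2<\infty$ and $\mathscr V^{1/2}$ has a continuous kernel. Then (6) has simultaneous coverage at least $1-\eta$ under every $Q\sim P$, and*
$$w^*(P)\le\frac{2}{3\eta^{1/2}}\operatorname{trace}\mathscr V^{1/2}. \tag{7}$$

*In (b) and (c), suppose that (2) holds with three intervals $I_0\subset M$ and $I_1,I_2\subset O$. Let $\mathscr V\ne0$ be a covariance operator of finite rank whose range consists of continuous functions vanishing outside $I_0$. Let $\mathcal G$ be the set of Gaussian laws whose conditional mean has error covariance $\mathscr V$.*

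*(b) If $\eta\le1/3$, then $\sup_{P\in\mathcal G}w^*(P)$ equals the right-hand side of (7).*

*(c) For every continuous $h\ge0$, the infimum of the coverage of $\tilde X\pm h$, over laws equivalent to a member of $\mathcal G$, is at most $\|h\|^2/\tau^2$.*

The design condition holds for the three-block design, with $I_0$ the interior of the missing block.

The total uncertainty of a completion is usually measured by $(\operatorname{trace}\mathscr V)^{1/2}$. For distribution-free bands, Theorem 4 replaces it in the worst case by $\operatorname{trace}\mathscr V^{1/2}$, which can be much larger.

To see the consequence, let $\mathscr V$ have $d$ unit eigenvalues. Let its eigenfunctions be disjoint translates of a bump whose width is proportional to $1/d$. Then $\tau=d$, and the pointwise standard deviation is $O(d^{1/2})$. Both Gaussian bands of Kraus (2015), with constant and with variable width, have half-width $O\{(d\log d)^{1/2}\}$. By part (c), their coverage can be as low as $O(d^{-1}\log d)$ although every fragment is Gaussian.

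## 6. An illustration: one gap in every curve

Suppose that a device is removed once during each recording. The missing period is $(S,S+\ell)$, with $S$ uniform on $[0,1-\ell]$ and $\ell\le1/3$.

A given open interval is missed for a set of values of $S$ of length less than $\ell$. Hence $j$ intervals can satisfy (2) only if $j\ell>1-\ell$. In that case small intervals around $b/(j+1)$, $b=1,\dots,j$, do satisfy it. The overlap order is therefore
$$k=\lfloor1/\ell\rfloor-1.$$

Take $\eta=0.05$, so that $z=1.96$. If the gap occupies 30% of the domain, then $k=2$. The worst-case coverage of the Gaussian interval for a score is 74.0%, and the optimal expected half-length in the worst case is $2.98v$.

If the gap occupies at most 20%, then $k\ge4$. The polynomial $p(y)=1-(y^2-1/2)^2/45$ is feasible in (4), and integration gives $\gamma_4<2.20$. Thus, for every Gaussian process, a distribution-free guarantee asymptotically lengthens the region by less than 13%. As $\ell\to0$, the worst-case excess is of exact order $\ell$.

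If a positive fraction of the curves is complete, as in the heart rate data of Kraus (2015), then $k=\infty$ and there is no asymptotic cost.

## A. Main proofs

We use the following case of the minimax theorem of Fan (1953). Let $F(a,b)$ be real-valued and affine in each argument on the product of two convex sets. If the first set is compact Hausdorff and $F$ is upper semicontinuous in $a$, then $\max_a\inf_bF=\inf_b\max_aF$.

The standard normal density, in any dimension, is denoted by $f_0$.

### A.1. Proof of Proposition 1

The members of $\mathcal K$ contained in a pattern are closed under finite unions, and their union is dense in the pattern. Since paths are continuous, equivalent laws agree on every typical pattern. They therefore give the data the same distribution. Conversely, conditioning on $\{K\subset O_1\}$ recovers $P_K$ from the distribution of the data, for every covered $K$.

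By (1) and countability, every point lies in the interior of a covered interval. Finitely many of these interiors cover $[0,1]$. By the Arzelà–Ascoli theorem, a family of laws is tight whenever its restrictions to these intervals are tight. Hence $\mathcal Q(P)$ is tight. It is also closed and convex, which proves (a).

For (b), take neighbourhoods of $t_1,\dots,t_j$. With positive probability $O_1$ meets them all, and it then contains a member of $\mathcal K$ that does so. By countability, some covered set meets them all. Thus the marginals of $P$ and $Q$ agree at tuples arbitrarily close to $(t_1,\dots,t_j)$, and by continuity of paths they agree at this tuple.

Fubini's theorem now gives the assertion on moments when the predictors are finite affine combinations. Such combinations converge in $L^j(Q)$ whenever they converge in $L^j(P)$, with the same limit, because $Q_O=P_O$. The general case follows.

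### A.2. Proof of Proposition 2

We first find $\Delta\in C_c^\infty(\mathbb R^d)$ such that $f_0+\Delta>0$, the moments of $\Delta$ up to order $k$ vanish, and $\int|f_0+\Delta-f|$ is arbitrarily small.

Fix a small $\delta>0$ and put $\Delta_0=(1-\delta)(f_1-\chi_1f_0)$. Here $f_1\ge0$ and $0\le\chi_1\le1$ are smooth and compactly supported. They are chosen so that $f_1$ and $\chi_1f_0$ approximate $f$ and $f_0$ in $L^1$ with weight $1+|y|^k$. Then $f_0+\Delta_0\ge\delta f_0$, and the moments of $\Delta_0$ up to order $k$ are arbitrarily small.

These moments can be removed by subtracting a fixed non-negative bump function multiplied by a polynomial of degree at most $k$. The Gram matrix of the monomials with respect to the bump is invertible, so the correction is arbitrarily small. This gives $\Delta$.

By Taylor's formula and the vanishing of the moments, every smooth $g$ satisfies
$$\int g\Delta=\sum_{|\alpha|=k+1}\frac{k+1}{\alpha!}\int\!\!\int_0^1(1-t)^k y^\alpha(\partial^\alpha g)(ty)\,\Delta(y)\,dt\,dy.$$
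Thus $\Delta$ is a sum of derivatives of order $k+1$ of compactly supported finite signed measures. Convolution with a sufficiently narrow mollifier preserves all the properties of $\Delta$. We may therefore assume that
$$\Delta=\sum_{|\alpha|=k+1}\partial^\alpha\psi_\alpha,\qquad\psi_\alpha\in C_c^\infty(\mathbb R^d).$$

Write $\partial^\alpha=\partial_{j_0}\cdots\partial_{j_k}$ and set $\mathcal D_\alpha=\prod_{b=0}^k\partial/\partial\xi_{b,j_b}$. This operator differentiates once in each of the $k+1$ vectors. Let $f_L$ be the $N(0,L^2I)$ density on $\mathbb R^{dk}$, and let $0\le\chi\le1$ be smooth and compactly supported. With $y=\xi_0+\dots+\xi_k$, define
$$q_L=f_0(y)f_L(u)+\sum_{|\alpha|=k+1}\mathcal D_\alpha\{\psi_\alpha(y)f_L(u)\chi(u/L)\}.$$
The first term is the density of $P_L$. The sum integrates to zero over any single $\xi_b$. This gives (a), provided that $q_L\ge0$.

In the coordinates $(y,u)$, the operator $\mathcal D_\alpha$ equals $\partial_y^\alpha$ plus terms containing a derivative in $u$. Every derivative of $f_L(u)\chi(u/L)$ of order between 1 and $k$ is bounded by $CL^{-1}f_L(u)$ for $L\ge1$. Hence
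$$q_L=f_L(u)\{f_0(y)+\Delta(y)\chi(u/L)+r_L(y,u)\},$$
where $|r_L|\le C/L$ and $r_L$ vanishes for $y$ outside a fixed compact set. On that set, $f_0+\Delta\chi\ge\min(f_0,f_0+\Delta)$ is bounded away from zero. So $q_L>0$ for large $L$, and its ratio to the density of $P_L$ is smooth and bounded.

Finally,
$$\int|q_L-f(y)f_L(u)|\le\int|f_0+\Delta-f|+\int|\Delta|\int(1-\chi)f_0+O(L^{-1}).$$
Choosing $\Delta$, then $\chi$ and then $L$ proves (b).

### A.3. Proof of Theorem 1

For $Q\sim P$ we have $s(D,Q)=s(D,P)$, which we abbreviate to $s(D)$. By tightness, some region $B^\dagger$ of finite size has miscoverage at most $\eta/2$ under every $Q\sim P$. Hence $w^*(P)<\infty$.

*Step 1: approximation by listed rules.* Let $s(D)<\infty$ and $\varepsilon>0$. We claim that some $D_i$ satisfies
$$s(D_i)\le s(D)+\varepsilon,\qquad m(D_i,Q)\le m(D,Q)+\varepsilon\quad\text{for all } Q\sim P. \tag{8}$$
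Replace the region chosen by $D$ by the first $B_j$ that contains it and is larger by at most $\varepsilon/2$. Replace this by $\emptyset$ when $j$ exceeds a large constant.

The resulting rule is described by a finite vector of probabilities depending on $X_O$. By martingale convergence and the density of continuous functions, this vector can be approximated in $L^1(P_O)$ by that of a listed rule. All the errors are controlled by $P_O$ alone, so (8) follows.

*Step 2: one rule for all equivalent laws.* For a simple rule, $m(D,Q)$ is the integral of a bounded upper semicontinuous function, because the $B_j$ are open. It is therefore upper semicontinuous in $Q$. Similarly, $s(D,Q)$ is continuous in $Q$.

Suppose that $Q\sim P$ and $w(Q)<w'$. Take a rule that is valid under $Q$ and has size less than $w'$. Replace its region by $B^\dagger$ with a small probability, and apply (8). This gives a simple rule with
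$$s(D)<w',\qquad m(D,Q)<\eta.$$
The same rule is valid in a neighbourhood of $Q$. Thus $w$ is upper semicontinuous on $\mathcal Q(P)$, and it attains its maximum at some $Q^*$.

Now let $w'>w^*(P)$, and let $\mathcal S$ be the convex set of simple rules with $s(D)<w'$. We have shown that $\inf_{D\in\mathcal S}m(D,Q)<\eta$ for every $Q\sim P$. This infimum is upper semicontinuous in $Q$, so its maximum is also less than $\eta$. The minimax theorem and (8) yield a listed rule $D^\circ$ with
$$s(D^\circ)<w',\qquad\max_{Q\sim P}m(D^\circ,Q)<\eta. \tag{9}$$

*Step 3: lower bounds.* The training data have the same distribution under $P$ and $Q^*$. Regarding them as auxiliary randomisation turns a distribution-free procedure into a rule that is valid under $Q^*$. Its expected size is therefore at least $w(Q^*)=w^*(P)$.

If the miscoverage is only $\eta+o(1)$, we first mix this rule with $B^\dagger$, using a weight that tends to zero. For the last assertion of (a), note that $s(\hat D_n)<w(Q^*)$ implies $m(\hat D_n,Q^*)>\eta$.

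*Step 4: the procedure.* Conditionally on the patterns, Hoeffding's inequality and a union bound give $\Pr(P\notin\hat{\mathcal Q}_n)\le n^{-2}$. Both coverage assertions follow from the definition of $\hat D_n$. By the Borel–Cantelli lemma, almost surely $P\in\hat{\mathcal Q}_n$ for all large $n$. Also, almost surely, $n_j/n$ has a positive limit when $K_j$ is covered, and $n_j=0$ otherwise. We work on this event.

Take any sequence $Q_n\in\hat{\mathcal Q}_n$. Then $\mathsf E_{Q_n}g_j\to\mathsf E_Pg_j$ whenever $K_j$ is covered. So the restrictions of $Q_n$ to covered sets converge weakly to those of $P$. As in A.1, the sequence is tight, and all its limit points lie in $\mathcal Q(P)$. By semicontinuity and (9),
$$\limsup_n\sup_{Q\in\hat{\mathcal Q}_n}m(D^\circ,Q)<\eta,\qquad\limsup_n\sup_{Q\in\hat{\mathcal Q}_n}s(D^\circ,Q)<w'.$$
Thus $D^\circ$ is eventually eligible, and $s(\hat D_n)<w'$ for all large $n$.

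On the other hand, $Q^*\in\hat{\mathcal Q}_n$ whenever $P\in\hat{\mathcal Q}_n$. So $\hat D_n$ is eventually valid under $Q^*$, and $s(\hat D_n)\ge w^*(P)$. Letting $w'\downarrow w^*(P)$ completes the proof.

### A.4. Proof of Theorem 2

We need a standard form of moment duality.

**LEMMA 1.** *For every measurable $c:\mathbb R\to[0,1]$ there is a polynomial $p$ of degree at most $k$ such that $p\le c$ almost everywhere and $\mathsf E\,p(N)=\inf_{f\in\mathcal N_{k,1}}\int cf$.*

*Proof.* For $\mu\in\mathbb R^{k+1}$, let $F(\mu)$ be the infimum of $\int cf$ over functions $f\ge0$ with moments $\mu_0,\dots,\mu_k$. The function $F$ is non-negative, convex and positively homogeneous. It is finite near the normal moment vector $\mu^0$, as is seen by adding a polynomial times a bump to $f_0$.

A subgradient $a$ at $\mu^0$ therefore exists. By homogeneity, $a\cdot\mu\le F(\mu)$ for all $\mu$, with equality at $\mu^0$. The polynomial $p(y)=\sum_ja_jy^j$ satisfies $\int pf\le\int cf$ for every compactly supported integrable $f\ge0$. Hence $p\le c$ almost everywhere. ∎

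*Part (a).* If $v=0$, then $\beta=\tilde\beta$ under every $Q\sim P$ by Proposition 1, and there is nothing to prove. Otherwise put $Z=(\beta-\tilde\beta)/v$.

For Gaussian $P$, the predictor $\tilde\beta$ is affine in every $L^j$. Thus $Z$ has the first $k$ normal moments under every $Q\sim P$. The set (5) has expected size $v\int p_+/2$ and coverage
$$\mathsf E_Q\,p_+(Z)\ge\mathsf E_Q\,p(Z)=\mathsf E\,p(N)\ge1-\eta.$$
For general $P$, the same argument applies with $p(y)=1-\eta y^2$.

*Part (b).* Fix $0<w_0<\gamma_k$. Let $\mathcal C$ be the set of functions $0\le c\le1$ with $\int c\le2w_0$. It is convex and weak-star compact in $L^\infty(\mathbb R)$. We claim that some $f\in\mathcal N_{k,1}$ satisfies
$$\max_{c\in\mathcal C}\int cf<1-\eta. \tag{10}$$
Otherwise the minimax theorem gives one $c\in\mathcal C$ with $\int cf\ge1-\eta$ for all $f\in\mathcal N_{k,1}$. Lemma 1 then gives a polynomial that is feasible in (4) and has $\int p_+\le2w_0$. This contradicts $w_0<\gamma_k$.

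Take $\varepsilon$ smaller than the gap in (10). Let $P_L$ and $Q_L$ be given by Proposition 2 with $d=1$. Choose intervals as in (2), numbered so that $I_0\cap O=\emptyset$. Shrink them so that their union leaves some subinterval of $O$ free. Choose continuous functions $h_b$ supported in $I_b$ with $\langle h_b,\varphi\rangle=1$.

For $\lambda>1$ and an independent standard normal $Y$, set
$$X=\sum_{b=0}^k\xi_bh_b+Yg,\qquad g=(\lambda-1)^{-1/2}(\lambda\varphi-h_0).$$
Let $P$ and $Q$ be the laws of $X$ when $\xi$ has law $P_L$ and $Q_L$, respectively. The restriction of $X$ to a covered set does not involve one of the $\xi_b$. Hence $Q\sim P$ by Proposition 2(a).

We have $\beta=Z+(\lambda-1)^{1/2}Y$. The fragment $X_O$ is a function of $(u,Y)$, and its values on the free subinterval determine $Y$. Thus, under the Gaussian law $P$,
$$\tilde\beta=(\lambda-1)^{1/2}Y,\qquad\beta-\tilde\beta=Z,\qquad v=1.$$
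Moreover,
$$\operatorname{cov}(X,\beta)=h_0+(\lambda-1)^{1/2}g=\lambda\varphi,$$
so $\varphi$ is an eigenfunction with eigenvalue $\lambda$. The term $Yg$ is a perturbation of rank one, so the second eigenvalue is bounded independently of $\lambda$. For large $\lambda$, therefore, $\varphi$ is the first eigenfunction.

Consider a rule with expected size at most $w_0$. Let $c(y)$ be the probability that its set contains $\tilde\beta+y$. Then $c\in\mathcal C$ by Fubini's theorem. By Proposition 2(b), the coverage of the rule under $Q$ is at most $\int cf+\varepsilon<1-\eta$. Hence $w^*(P)\ge w(Q)\ge w_0$, which proves (b).

*Part (c).* Chebyshev's inequality and Proposition 1 show that the coverage is at least $1-z^{-2}$. Conversely, let $r>z$. Let $W$ equal $r$ and $-r$ with probability $1/(2r^2)$ each, and zero otherwise. With $N$ independent of $W$, the density of $(1-\delta^2)^{1/2}W+\delta N$ lies in $\mathcal N_{3,1}$. Use it as $f$ in the construction above, and let $\varepsilon,\delta\to0$ and $r\downarrow z$.

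### A.5. Proof of Proposition 3

A non-constant polynomial that is bounded above has even degree, so $\gamma_3=\gamma_2$. By convexity and symmetry we may take $p(y)=a-by^2$, with $a\le1$ and $0<b\le a-1+\eta$. The objective equals $\frac23a^{3/2}b^{-1/2}$. With $b=a-1+\eta$, it decreases in $a$ up to $a=3(1-\eta)/2$. For $\eta\le1/3$ the minimum is therefore at $a=1$, as asserted.

Since $\gamma_k$ is finite and non-increasing, it suffices to prove the two bounds for large $k$. Constants below may depend on $\eta$.

*Upper bound.* Let $j=\lfloor k/2\rfloor$ and $T=(j/2)^{1/2}$. Let $J_T$ be the probability density proportional to $\{\sin(Ty/4)/y\}^4$. It is symmetric and has variance $C/T^2$, and its Fourier transform vanishes outside $[-T,T]$. For $z\le r\le z+1$, put $c=1_{[-r,r]}*J_T$, so that $\int c=2r$.

For $f\in\mathcal N_{k,1}$ and $|\theta|\le T$, Taylor's formula gives
$$|\hat f(\theta)-\hat f_0(\theta)|\le\frac{2\theta^{2j}\,\mathsf E N^{2j}}{(2j)!}=\frac{2(\theta^2/2)^j}{j!}\le2(\mathrm e/4)^j.$$
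By Fourier inversion, $|\int c(f-f_0)|\le CT(\mathrm e/4)^j$. A second-order expansion of the normal distribution function gives $\int cf_0\ge\Pr(|N|\le r)-C/T^2$.

Hence $r=z+C'/k$, with $C'$ large enough, ensures that $\int cf\ge1-\eta$ for all $f\in\mathcal N_{k,1}$. Lemma 1 yields $\gamma_k\le r$.

*Lower bound.* Let $p$ be feasible in (4), with $\int p_+<\infty$. Put
$$p_-=p_+-p,\qquad\iota=1_{[-z,z]},\qquad a=1-f_0/f_0(z),\qquad\mathcal E=\int p_+-2z.$$
The product $(p_+-\iota)a$ is non-negative. Also $\int(p_+-\iota)f_0\ge\int p_-f_0$, because $\mathsf E\,p(N)\ge1-\eta$. Therefore
$$\mathcal E\ge\int|p_+-\iota|\,|a|+\frac1{f_0(z)}\int p_-f_0. \tag{11}$$

Take a real even Schwartz function $S$ with $S(0)=1$ whose Fourier transform is supported in $\{1\le|\theta|\le2\}$. Let $T=4k^{1/2}$ and $g(y)=T^{-1}S'\{T(y-z)\}$. Then $|g(y)|\le C\min(1,|y-z|)$, and $|g(y)|\le CT^{-3}$ for $y\le0$. It follows that $|g|f_0\le C|a|+CT^{-3}f_0$. By (11),
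$$\int(\iota-p)gf_0\le C\mathcal E+CT^{-3}. \tag{12}$$
A change of variable gives
$$\int\iota gf_0=f_0(z)T^{-2}+O(T^{-3}). \tag{13}$$

It remains to bound $\int pgf_0$. Write $\|\cdot\|_q$ for the norm of $L^q(f_0)$. Since $p\le1$ and $\mathsf E\,p(N)\ge0$, we have $\|p\|_1\le2$. Gaussian hypercontractivity states that $\|p\|_4\le3^{k/2}\|p\|_2$ for polynomials of degree at most $k$ (Janson, 1997, Chapter 5). Together with Hölder's inequality, this gives $\|p\|_2\le3^k\|p\|_1\le2\cdot3^k$.

By the Hermite expansion, the projection of $y\mapsto\exp(\mathrm i\theta y)$ on the polynomials of degree at most $k$ has squared norm
$$\mathrm e^{-\theta^2}\sum_{j\le k}\theta^{2j}/j!\le2^k\mathrm e^{-\theta^2/2}.$$
The Fourier transform of $g$ has bounded $L^1$-norm and is supported in $\{|\theta|\ge T\}$. Hence
$$\Big|\int pgf_0\Big|\le C(3\cdot2^{1/2}\mathrm e^{-4})^k=O(T^{-3}).$$
Combining this with (12) and (13) gives $\mathcal E\ge c'/k$ for some $c'>0$ and all large $k$.

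### A.6. Proof of Theorem 3

Put $Z=(\beta-\tilde\beta)/v$. In case (a), there are finite combinations $Z_i$ of centred values on $F$ that converge to $Z$ in $L^2(P)$. Let $Q\sim P$. By Proposition 1, they also converge to $Z$ in $L^2(Q)$, and each has the same law under $P$ and $Q$. Thus $Z$ is standard normal under $Q$, and the Gaussian interval is valid.

In case (b), let $e_j\ne0$ be the component of $Z$ orthogonal to $H(F_j)$. Take an orthonormal basis $Y_1=Z,Y_2,\dots,Y_r$ of the span of $Z,e_1,\dots,e_J$. Identify each $e_j$ with its vector of coordinates. Its first coordinate is $\operatorname{var}e_j>0$. We can write
$$X(t)=\sum_iY_i\operatorname{cov}\{X(t),Y_i\}+X^\perp(t),$$
where $X^\perp$ is independent of the standard normal vector $Y$. Moving $Y$ in the direction $e_j$ does not change $X$ on $F_j$.

For $\Psi\in C_c^\infty(\mathbb R^r)$ and small $\varepsilon>0$, let $Q_\varepsilon$ be the law of $X$ obtained by giving $Y$ the density
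$$f_0+\varepsilon\,\partial_{e_1}\cdots\partial_{e_J}\Psi.$$
The perturbation integrates to zero along every line in a direction $e_j$. Hence $Q_\varepsilon$ agrees with $P$ on every $F_j$, and $Q_\varepsilon\sim P$.

The first marginal of the perturbation is a positive multiple of $\varepsilon\bar\Psi^{(J)}$, where $\bar\Psi$ is the first marginal of $\Psi$. We may therefore choose $\Psi$ so that
$$Q_\varepsilon(|Z|\le z)=1-\eta-\varepsilon.$$

With respect to the product of $P_O$ and Lebesgue measure, $(X_O,Z)$ has density $f_0(y)\{1+\varepsilon G(x,y)\}$ under $Q_\varepsilon$, where $G$ is bounded. Put
$$a_\varepsilon(x,y)=1-f_0(y)\{1+\varepsilon G(x,y)\}/f_0(z).$$
The signs of $a_\varepsilon$ and $a_0$ can differ only when $y$ is within $O(\varepsilon)$ of $\pm z$, and there $|a_\varepsilon|=O(\varepsilon)$. Thus every integrable $0\le c(x,y)\le1$ satisfies
$$\iint c\,a_\varepsilon\ge\iint1_{\{|y|\le z\}}a_\varepsilon-O(\varepsilon^2)=2z-\frac{1-\eta-\varepsilon}{f_0(z)}-O(\varepsilon^2).$$

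Take a rule $D$ of finite size that is valid under $Q_\varepsilon$. Let $c(x,y)$ be the probability that its set contains $\tilde\beta+vy$, given $X_O=x$. The left-hand side is then at most $2s(D)/v-(1-\eta)/f_0(z)$. Consequently,
$$2w(Q_\varepsilon)/v\ge2z+\varepsilon/f_0(z)-O(\varepsilon^2)>2z$$
for small $\varepsilon$.

### A.7. Proof of Theorem 4

Let $\lambda_j>0$ and $\psi_j$ be the eigenvalues and orthonormal eigenfunctions of $\mathscr V$. By Mercer's theorem, $\kappa=\sum_j\lambda_j^{1/2}\psi_j^2$.

*Part (a).* Let $Q\sim P$. By Proposition 1, the error $e$ has the same second moments under $Q$ as under $P$. If $\tau=0$, the error vanishes, so assume that $\tau>0$. Almost surely under $Q$, we have $e=\sum_j\langle e,\psi_j\rangle\psi_j$ in $L^2(M)$. The variable
$$\Gamma=\sum_j\lambda_j^{-1/2}\langle e,\psi_j\rangle^2$$
has expectation $\tau$. The Cauchy–Schwarz inequality gives $e(t)^2\le\Gamma\kappa(t)$ almost everywhere, and hence on all of $\bar M$ by continuity.

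The band (6) can thus fail only if $U<\eta\Gamma/\tau$, which has probability at most $\eta$. Its size is $\tau(U/\eta)^{1/2}$, and $\mathsf E\,U^{1/2}=2/3$.

*Part (b).* Let $d$ be the rank of $\mathscr V$. For $b=1,2$, choose linearly independent continuous functions $h_{b1},\dots,h_{bd}$ supported in $I_b$. With $\xi_0,\xi_1,\xi_2\in\mathbb R^d$, set
$$X=\sum_{j=1}^d\big(\lambda_j^{1/2}\xi_{0j}\psi_j+\xi_{1j}h_{1j}+\xi_{2j}h_{2j}\big).$$
Observing $X_O$ is equivalent to observing $u=(\xi_1,\xi_2)$. Under $P_L$, the error of the conditional mean is $e=\sum_j\lambda_j^{1/2}Z_j\psi_j$. So the law $P$ of $X$ belongs to $\mathcal G$. For any $f\in\mathcal N_{2,d}$, the law $Q$ of $X$ under $Q_L$ is equivalent to $P$.

We now choose $f$. Let $T$ be a random time with density $\kappa/\tau$. Where $\kappa(t)>0$, put
$$\zeta(t)=\{\tau/\kappa(t)\}^{1/2}\big(\psi_1(t),\dots,\psi_d(t)\big)^{\mathsf T}.$$
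Orthonormality gives $\mathsf E\,\zeta(T)\zeta(T)^{\mathsf T}=I$. Let $W$ be symmetric with variance 1, and let $N_d$ be a standard normal vector, with $T,W,N_d$ independent. Take $f$ to be the density of
$$Z=(1-\delta^2)^{1/2}W\zeta(T)+\delta N_d.$$
Then $f\in\mathcal N_{2,d}$. For this $Z$,
$$e(T)=(1-\delta^2)^{1/2}W\{\tau\kappa(T)\}^{1/2}+\delta\sum_j\lambda_j^{1/2}N_{dj}\psi_j(T). \tag{14}$$

Let $W$ be zero with probability $1-3\eta$, and otherwise uniform on $[-\eta^{-1/2},\eta^{-1/2}]$. Consider a fixed band for $e$ with an arbitrary centre and half-width $h$. To cover $e$, it must cover $e(T)$. Conditioning on $(T,N_d)$ in (14), we see that its coverage is at most
$$1-3\eta+\frac{3\eta^{3/2}}{(1-\delta^2)^{1/2}}\,\mathsf E\frac{h(T)}{\{\tau\kappa(T)\}^{1/2}}\le1-3\eta+\frac{3\eta^{3/2}\|h\|}{(1-\delta^2)^{1/2}\tau}.$$
The last step is the Cauchy–Schwarz inequality.

Under the product law of Proposition 2(b), the band chosen by a rule is independent of $Z$, so this bound can be averaged over the band. A rule that is valid under $Q$ has coverage at least $1-\eta-\varepsilon$ under the product law, and it has the same expected size. Therefore
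$$w^*(P)\ge w(Q)\ge\frac{(2\eta-\varepsilon)(1-\delta^2)^{1/2}\tau}{3\eta^{3/2}}.$$
Letting $\varepsilon,\delta\to0$ and using (a) proves (b).

*Part (c).* Use the same construction with $W=\pm1$. As $\varepsilon,\delta\to0$, equation (14) shows that the upper limit of the coverage of $\tilde X\pm h$ is at most
$$\Pr\{h(T)^2\ge\tau\kappa(T)\}\le\mathsf E\frac{h(T)^2}{\tau\kappa(T)}\le\frac{\|h\|^2}{\tau^2}.$$
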